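# Variational Autoencoders Flatten Weighted Submanifolds: Exact Laws for the Asymptotic Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational autoencoders (VAEs) are used to estimate the submanifold around which noisy data concentrate. Miolane and Holmes observed that the estimate stays biased as the sample grows, and that it is too flat. We show that this happens at the global optimum, with unlimited capacity and the correct noise level, and we compute the bias. Near a linear or geodesic subspace, the VAE and its Riemannian version act as a filter that multiplies each Hermite mode of the submanifold by an explicit factor in $(0,1]$. For Euclidean data of any shape under strong noise, the learned decoder converges to principal component analysis plus an explicitly shrunken quadratic term. Hence a Euclidean VAE is consistent at all noise levels if and only if the data follow probabilistic PCA. Finally, a generic compact submanifold of Euclidean space is recovered at no noise level and with no latent dimension.

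## 1. Introduction

In applications such as brain connectomics, the shape of the data is itself the object of study. If a fitted submanifold is nearly flat, we need to know whether the data or the method made it so.

Miolane and Holmes [1] gave this question a precise form. They describe a submanifold together with a probability distribution on it, call the pair a *weighted submanifold*, and measure estimation error in the 2-Wasserstein distance $W_2$. Their experiments suggest that VAEs [2] and Riemannian VAEs (rVAEs) are inconsistent and favor flat estimates.

Their evidence leaves the cause open. The closed-form example freezes the encoder variance, and its bias disappears once that variance is learned. The experiments use small networks and a preset decoder variance. We remove these restrictions and ask which weighted submanifold the method learns.

### 1.1. Related Work

We compare earlier analyses through three questions:

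- Do they treat the global optimum over nonlinear decoders?
- Is the noise positive and correctly specified?
- Do they identify the learned submanifold?

#### 1.1.1. Linear decoders and vanishing noise

Linear VAEs recover probabilistic PCA [3], and diagonal encoders favor orthogonal decoder Jacobians [4, 5]. Dai and Wipf [6] and Koehler et al. [7] study optima as the decoder variance tends to zero. Berger and Sebag [8] show that a noiseless sphere collapses when the decoder variance is too large.

#### 1.1.2. Bias caused by the variational gap

Variational learning is attracted to parameters where its bound is tight [9, 10]. The closest theorem to ours is due to Shekhovtsov, Schlesinger and Flach [11]: the bound of a Gaussian VAE is tight only for affine decoders. A positive gap does not by itself imply a biased optimum. Yacoby, Pan and Doshi-Velez [12] give sufficient conditions for bias, and examine them empirically on curved data. Camuto and Willetts [13] use Hermite expansions to show that a given encoder variance penalizes high frequencies of the decoder. To our knowledge, the bias of the jointly optimal, unrestricted encoder and decoder has not been computed before.

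### 1.2. Contribution and Outline

Section 2 reduces consistency to a population problem. Section 3 gives the flattening law near a subspace, including the effect of ambient curvature. Section 4 gives the strong-noise law for arbitrary shapes and the resulting classification. Section 5 proves generic inconsistency at every noise level. Complete proofs follow in the supplementary materials.

## 2. Riemannian VAEs with unlimited capacity

### 2.1. Review of the model

Let $M$ be a connected homogeneous Riemannian manifold of dimension $D$, with a base point $o$. Examples are $\mathbb R^D$, spheres, hyperbolic spaces and symmetric positive definite matrices. With the Log-Euclidean metric used for connectomes in [1], the last example is isometric to $\mathbb R^D$.

We identify a weighted submanifold with its probability measure $\nu$. We always assume that $\int e^{d(o,y)^a}d\nu(y)<\infty$ for some $a\in(0,1]$. The data have density
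$$p(x)=\int k(y,x)\,d\nu(y),\qquad k(y,x)=C_\sigma^{-1}e^{-d(x,y)^2/2\sigma^2}.$$

Let $\gamma$ be the standard Gaussian on $\mathbb R^L$, and let $\mathcal G$ be the nondegenerate Gaussians with diagonal covariance. A decoder is any measurable $f:\mathbb R^L\to M$. An encoder is any measurable map $x\mapsto q_x\in\mathcal G$. Maximizing the evidence lower bound means minimizing
$$\mathcal L(f,q)=\int\Big[\frac{\mathbb E_{q_x}d(x,f(z))^2}{2\sigma^2}+\mathrm{KL}(q_x\|\gamma)\Big]dp(x).$$
Up to a constant, $\mathcal L$ is the KL divergence of $Q=p(x)q_x(z)$ from $\gamma(z)k(f(z),x)$. The learned weighted submanifold is $f_\#\gamma$.

### 2.2. The large-sample limit

Let $\mathcal V=\mathcal V(\nu,\sigma,L)$ be the set of measures $f_\#\gamma$ arising from minimizers of $\mathcal L$. Let $\hat\nu_n$ be learned by any minimizer of the empirical loss on $n$ independent observations.

**Proposition 1.** *Minimizers exist, and $W_2(\hat\nu_n,\mathcal V)\to0$ almost surely. If $M=\mathbb R^D$, then $\mathcal V$ is compact.*

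The convergence also holds for approximate minimizers, such as networks of growing size, if their excess loss tends to zero and their decoders have bounded third moments under $\gamma$.

We call $W_2(\nu,\mathcal V)$ the *asymptotic bias*. When it is positive, the estimator is inconsistent in the sense of [1], whichever minimizer is selected.

## 3. The flattening law

### 3.1. Weighted submanifolds near a subspace

Fix an orthonormal basis $e_1,\dots,e_D$ of $T_oM$, with $L\le D$. Let $Az=\sum_{i\le L}s_iz_ie_i$, where $s_1>\dots>s_L>0$ are signal-to-noise ratios. For $u\in L^2(\gamma;\mathbb R^D)$, define
$$N_\varepsilon[u]=\text{the law of }\ \mathrm{Exp}_o\big(\sigma(Az+\varepsilon u(z))\big),\qquad z\sim\gamma .$$

Let $H_\alpha$ be the orthonormal Hermite polynomials. We also write $e_i$ for unit multi-indices. Perturbations split orthogonally into three kinds:

- *Shape modes* $H_\alpha e_j$, with $j>L$, move the submanifold.
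- *Weight modes* $\Psi_\beta=\sum_i s_i^{-1}\sqrt{\beta_i}\,H_{\beta-e_i}e_i$, with $\beta\ne0$, change the distribution on it.
- The remaining tangential fields only reparameterize it, to first order.

Let $\Gamma$ be the projection onto the first two kinds.

### 3.2. The filter

Let $I(\alpha)$ be the set of multi-indices $k\le\alpha$ that are not of the form $0$, $e_i$ or $2e_i$. In multi-index notation, set
$$m_\alpha=\Big[1+\sum_{k\in I(\alpha)}\binom\alpha k s^{-2k}\Big]^{-1},\tag{1}$$
$$m'_\beta=\Big[1+\min_{\sum\lambda_i=1}\sum_{k\in I(\beta)}\binom\beta k s^{-2k}\Big(1-\sum_i\lambda_i\frac{k_i(1+s_i^2)}{\beta_i}\Big)^2\Big]^{-1},\tag{2}$$
where $i$ ranges over the indices with $\beta_i>0$. Let $T$ multiply $H_\alpha e_j$ by $m_\alpha$, multiply $\Psi_\beta$ by $m'_\beta$, and vanish on $\ker\Gamma$.

**Theorem 1 (Flattening law).** *Let $u$ be measurable with polynomial growth, and let $\varepsilon\to0$. Assume either that $M=\mathbb R^D$, with $\sigma$ arbitrary and $\kappa=0$, or that $\sigma^2/\varepsilon\to\kappa\in[0,\infty)$. Then, uniformly over $\hat\nu\in\mathcal V(N_\varepsilon[u],\sigma,L)$,*
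$$W_2\big(\hat\nu,\;N_\varepsilon[Tu+\kappa v_M]\big)=o(\sigma\varepsilon),$$
$$W_2\big(\hat\nu,\;N_\varepsilon[u]\big)=\sigma\varepsilon\,\big\|(\Gamma-T)u-\kappa v_M\big\|_{L^2(\gamma)}+o(\sigma\varepsilon).$$
*The field $v_M$, given in (5), is a polynomial of degree at most three. It is linear in the curvature tensor of $M$, independent of $u$, and zero if $L=1$.*

*Moreover, $m_\alpha=1$ exactly when $\alpha$ is $0$, $e_i$ or $2e_i$, and $m'_\beta=1$ exactly when $|\beta|\le2$.*

### 3.3. Examples

For curves, (1) reads
$$m_k=\Big[(1+t)^k-kt-\tbinom k2t^2\Big]^{-1},\qquad t=s^{-2}.$$
At $s=1$, the fraction of each shape mode that survives is:

| degree $k$ | 0, 1, 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $m_k$ | 1 | 1/2 | 1/6 | 1/17 | 1/43 |

In any dimension, $m_\alpha$ decays exponentially in $|\alpha|$. The linearized bending energy is
$$\int|\nabla^2u^\perp|^2d\gamma=\sum_\alpha|\alpha|(|\alpha|-1)|u^\perp_\alpha|^2,$$
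and $T$ multiplies each term by $m_\alpha^2$. This is the precise sense in which the estimate is flatter than the truth.

Saddles are flattened already at degree two: the mode $z_1z_2$ has multiplier $1/(1+s_1^{-2}s_2^{-2})$. Weights are distorted too: the skewness of a weighted curve has multiplier $m'_3=s^2/(1+s^2)$.

### 3.4. A remark on ambient curvature

Curvature can also bend a submanifold that was geodesic at $o$. For distinct $i,j\le L$ and $l>L$, formula (5) shows that the coefficient of $H_{2e_i+e_j}e_l$ in $v_M$ is a nonzero multiple of $\mathrm{Rm}(e_l,e_i,e_j,e_i)$. If this component is nonzero and $\kappa>0$, the rVAE is biased even for $u=0$, which is the model of probabilistic principal geodesic analysis.

## 4. Arbitrary submanifolds under strong noise

### 4.1. The limit shape

Let $M=\mathbb R^D$. Let $\nu$ be centered, of any shape, dimension or topology, and let $L$ be arbitrary. Write $\Sigma_\nu$ for its covariance, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ padded by zeros. Let $\mu_{L+1},\dots,\mu_{2L}$ be the unique solution of
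$$\mu_j=\Big(\frac{\lambda_j}2-\frac1L\sum_{l=L+1}^{2L}\mu_l\Big)_+ .\tag{3}$$

Let $\mathcal V_\infty$ be the compact set of laws of
$$g(z)=\sum_{i\le L}\Big(a_iz_i+b_i\frac{z_i^2-1}{\sqrt2}\Big),\qquad z\sim\gamma,\tag{4}$$
where, for some ordered orthonormal eigenbasis $(c_j)$ of $\Sigma_\nu$,
$$a_i=\sqrt{\lambda_i}\,c_i,\qquad |b_1|=\dots=|b_L|,\qquad \sum_ib_ib_i^\top=\sum_{j=L+1}^{2L}\mu_jc_jc_j^\top .$$

**Theorem 2 (Strong-noise law).** *As $\sigma\to\infty$,*
$$\sup_{\hat\nu\in\mathcal V(\nu,\sigma,L)}W_2(\hat\nu,\mathcal V_\infty)\to0.$$

The set $\mathcal V_\infty$ depends on $\nu$ only through its covariance. The first $L$ principal variances are kept. Each of the next $L$ loses at least half of its value, and the rest are lost.

For $L=1$ we get $\mu_2=\lambda_2/4$. So a true parabola (4) with $a\perp b$ and $|a|>|b|$ is learned with half of its vertex curvature. If $L\ge\operatorname{rank}\Sigma_\nu$, the limit is a flat Gaussian of dimension $\operatorname{rank}\Sigma_\nu$, even when the truth is a curve.

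### 4.2. Classification

**Corollary.** *For $M=\mathbb R^D$, the following are equivalent:*

1. *The VAE is consistent for $\nu$ at every noise level.*
2. *It is consistent along an unbounded set of noise levels.*
3. *The measure $\nu$ is Gaussian on an affine subspace of dimension at most $L$.*

*Proof.* Center $\nu$. Clearly 1 implies 2. Under 2, Proposition 1 and Theorem 2 give $\nu\in\mathcal V_\infty$. Comparing covariances and using $\mu_j\le\lambda_j/2$ gives $\lambda_{L+1}=0$. Thus all $b_i$ vanish, which is 3.

Under 3, a linear decoder with orthogonal columns generates $\nu$ and has its posterior in $\mathcal G$. The minimal joint KL divergence is then zero. Every minimizer therefore reproduces $p$, and dividing characteristic functions gives $\mathcal V=\{\nu\}$. ∎

## 5. Generic inconsistency at every noise level

The last result needs neither weak bending nor strong noise.

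**Theorem 3.** *Let $N$ be a compact smooth manifold with $1\le\dim N<D$. A residual set of $C^\infty$ embeddings $\iota:N\to\mathbb R^D$ has the following property. For every probability density on $\iota(N)$, every $\sigma>0$ and every $L$, the asymptotic bias is positive. This remains true with full-covariance encoders and with any fixed decoder variance.*

## 6. Conclusion

The flattening observed in [1] is a property of the training objective. More data and more capacity do not remove it, and it follows explicit laws near a subspace and under strong noise. Low curvature in a fitted VAE is therefore weak evidence of low curvature in the data.

Two questions remain open. We have not computed the bias of a strongly curved submanifold at small noise. We have also not excluded that an exceptional non-Gaussian $\nu$ is recovered at some particular noise level.

## References

[1] N. Miolane, S. Holmes. Learning weighted submanifolds with variational autoencoders and Riemannian variational autoencoders. arXiv:1911.08147.

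[2] D. Kingma, M. Welling. Auto-encoding variational Bayes. ICLR, 2014.

[3] J. Lucas, G. Tucker, R. Grosse, M. Norouzi. Don't blame the ELBO! arXiv:1911.02469.

[4] M. Rolínek, D. Zietlow, G. Martius. Variational autoencoders pursue PCA directions (by accident). arXiv:1812.06775.

[5] P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. arXiv:2206.02416.

[6] B. Dai, D. Wipf. Diagnosing and enhancing VAE models. arXiv:1903.05789.

[7] F. Koehler, V. Mehta, C. Zhou, A. Risteski. Variational autoencoders in the presence of low-dimensional data. arXiv:2112.06868.

[8] V. Berger, M. Sebag. Variational auto-encoders: not all failures are equal. arXiv:2003.01972.

[9] R. Turner, M. Sahani. Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*, 2011.

[10] A. Premkumar, S. Lucioni. The diffusion encoder. arXiv:2605.13399.

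[11] A. Shekhovtsov, D. Schlesinger, B. Flach. VAE approximation error: ELBO and exponential families. arXiv:2102.09310.

[12] Y. Yacoby, W. Pan, F. Doshi-Velez. Failure modes of variational autoencoders and their effects on downstream tasks. arXiv:2007.07124.

[13] A. Camuto, M. Willetts. Variational autoencoders: a harmonic perspective. arXiv:2105.14866.

[14] D. Rezende, F. Viola. Taming VAEs. arXiv:1810.00597.

[15] A. van der Vaart. *Asymptotic Statistics*. Cambridge, 1998.

[16] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.

[17] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows*. Birkhäuser, 2008.

[18] R. Horn, C. Johnson. *Matrix Analysis*, 2nd ed. Cambridge, 2013.

[19] E. Bierstone, P. Milman. Resolution of singularities in Denjoy–Carleman classes. *Selecta Math.* 10, 2004.

---

# Supplementary Materials

We measure distances in units of $\sigma$. Constants $C$ may change from line to line. We write $\varphi$ for the standard Gaussian density on $\mathbb R^D$, and $\mathbf H(z)=(H_1(z_i),H_2(z_i))_{i\le L}$. With $\psi(t)=t\log t-t+1$, we have
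$$\mathrm{KL}(Q\|P)=\int P\,\psi(Q/P),\qquad \psi(t)\ge(\sqrt t-1)^2,\qquad \lim_{t\to1}\frac{\psi(t)}{(\sqrt t-1)^2}=2.$$

## A. Proof of Proposition 1

For a fixed encoder, an optimal $f(z)$ is a Fréchet mean of $Q(\cdot\,|z)$. In $\mathbb R^D$ this is the known formula $f(z)=\mathbb E_Q[x|z]$ [14]. Let $\bar q=\int q_x\,dp$.

**Lemma 1.** *Let $p$ be any probability measure. Suppose that $\int e^{d(o,x)^a}dp\le K$, that $\int\mathrm{KL}(q_x\|\gamma)dp\le K$, and that $f$ is optimal for $q$. Then $\int d(o,f)^r d\gamma\le C(r,a,K,L)$ for every $r$.*

For a minimizer, the second hypothesis follows from the first, with a larger $K$, by comparison with $f\equiv o$ and $q\equiv\gamma$.

*Proof.* The sublevel sets of $\mathrm{KL}(\cdot\|\gamma)$ are compact in $\mathcal G$. Markov's inequality therefore gives $\bar q(z)\ge e^{-C(1+|z|^2)}$.

Put $n(z)=\int e^{d(o,x)^a}q_x(z)dp$, so that $\int n\le K$. A Fréchet mean satisfies $d(o,f(z))^2\le4\mathbb E_Q[d(o,x)^2|z]$. The function $t\mapsto\log^{2/a}(e^{2/a}+t)$ is concave, so Jensen's inequality gives
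$$d(o,f(z))\le C\big(1+|z|^2+\log_+n(z)\big)^{1/a}.$$
Each power of $\log_+n$ is at most a constant times $n$. ∎

Now let $p_n$ be either $p$ or the empirical measures. Let $(f_n,q_n)$ have excess loss tending to zero for $p_n$, with bounded third moments of $d(o,f_n)$. By Lemma 1, this moment bound holds whenever $f_n$ is optimal for $q_n$. The strong law, applied to a countable minimizing sequence for $\mathcal L$, shows that the losses have upper limit at most $\inf\mathcal L$.

The laws $\pi_n$ of $(x,q_{n,x})$ are tight on $M\times\mathcal G$. Pass to a subsequence with limit $\pi$, and set
$$F_n(z,y)=\int d(x,y)^2q(z)\,d\pi_n(x,q).$$
Define $F$ and $\bar q$ from $\pi$ in the same way. The inclusion $\mathcal G\subset L^1(dz)$ is bounded and continuous, and $d(x,y)^2$ is uniformly integrable. Hence $F_n(\cdot,y)\to F(\cdot,y)$ and $\bar q_n\to\bar q>0$ in $L^1$.

Along a further subsequence, these convergences hold for almost every $z$ and all $y$ in a countable dense set. We may also assume $F_n(z,f_n(z))-\min_yF_n(z,y)\to0$ almost everywhere.

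The function $\sqrt{F_n(z,\cdot)}$ is $\sqrt{\bar q_n(z)}$-Lipschitz and is at least $\sqrt{\bar q_n(z)}\,d(o,\cdot)-\sqrt{F_n(z,o)}$. So $f_n(z)$ is bounded and accumulates only at minimizers of $F(z,\cdot)$. Let $\tilde f_n(z)$ be a measurable choice of nearest minimizer. Fatou's lemma gives
$$\tfrac12\int F(z,\tilde f_n(z))\,dz+\int\mathrm{KL}(q\|\gamma)\,d\pi\le\inf\mathcal L .$$

Given $\tilde f_n$ and $x$, the loss is lower semicontinuous and coercive on $\mathcal G$. A measurable choice of its minimizer does at least as well as $\pi$. So $\tilde f_n$ is the decoder of a population minimizer. This proves existence, and the same argument applies to any fixed empirical measure.

Finally, $d(f_n,\tilde f_n)\to0$ almost everywhere, and hence in $L^2(\gamma)$ by the moment bounds. This proves convergence. In $\mathbb R^D$ the Fréchet mean is unique, so $\tilde f_n$ does not depend on $n$, which proves compactness. ∎

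## B. Proof of Theorem 1

We expand square roots of densities, as in Le Cam's theory [15]. The main difficulty is that the optimal decoder need not be uniformly close to $Az$. It could make large excursions on a rare latent set, matched by excursions of the encoder on a rare data set. Lemma 3 shows that the costs of these two kinds of excursion cannot cancel.

It suffices to prove the conclusions along a subsequence of any given sequence of minimizers.

### B.1. The quadratic problem

Let $P_0$ be the law of $(x,z)$, where $x=Az+\xi$ and $z,\xi$ are independent standard Gaussians. Write $p_0$ for its $x$-marginal and $q^0_x$ for its posterior. Unmarked norms and expectations refer to $P_0$.

For $i\le L$, put $\tau_i=(1+s_i^2)^{-1/2}$, $\rho_i=s_i\tau_i$ and
$$\bar x_i=\tau_ix_i,\qquad \eta_i=\tau_iz_i-\rho_i\xi_i.$$
Put $\bar x_j=x_j$ for $j>L$. Then $\bar x$ and $\eta$ are independent standard Gaussians, and
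$$z_i=\rho_i\bar x_i+\tau_i\eta_i,\qquad \xi_i=\tau_i\bar x_i-\rho_i\eta_i.$$

In the basis $H_\alpha(\bar x)H_k(\eta)$, let $\Pi_0$ project on $k=0$, let $\Pi_1$ project on the indices $k=e_i,2e_i$, and let $\Pi_2$ project on the rest. Thus $\Pi_0=\mathbb E[\cdot|x]$, and the range of $\Pi_1$ consists of the functions $\theta(x)\cdot\mathbf H(\eta)$. The map $Sv=\langle v(z),\xi\rangle$ is an isometry.

With the curvature of the unscaled metric at $o$, define
$$W(x,y)=\tfrac16\big[\mathrm{Rm}(x,y,y,x)-\mathrm{Ric}(x,x)+\mathrm{Scal}\big],$$
$$w=\kappa W(x,Az),\qquad h=\Pi_0(Su+w)-w,$$
$$\mathcal J(v)=\tfrac12\|(1-\Pi_1)(Sv-h)\|^2=\tfrac12\|\Pi_0S(v-u)\|^2+\tfrac12\|\Pi_2(Sv+w)\|^2.$$

**Lemma 2.** *We have $\|v\|\le C\|(1-\Pi_1)Sv\|$. The unique minimizer $v_*$ of $\mathcal J$ satisfies $\Gamma v_*=Tu+\kappa v_M$, where*
$$v_M=-\tfrac13\,\Gamma\,[S^*(1-\Pi_1)S]^{-1}S^*\sum_{i<j\le L}\rho_i\rho_j\eta_i\eta_j\,\mathrm{Rm}(x,e_i,e_j,x).\tag{5}$$
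*The assertions of Theorem 1 about $v_M$, $m_\alpha$ and $m'_\beta$ hold.*

*Proof.* The Hermite addition formula is
$$H_\beta(z)=\sum_{k\le\beta}\sqrt{\pi_\beta(k)}\,H_{\beta-k}(\bar x)H_k(\eta),\qquad \pi_\beta(k)=\rho^{2\beta}\binom\beta ks^{-2k}.\tag{6}$$
Multiplying by $\xi_j=\bar x_j$ gives $S(H_\beta e_j)$ for $j>L$.

Group the tangential fields into blocks $v=\sum_{i:\beta_i>0}\lambda_is_i\beta_i^{-1/2}H_{\beta-e_i}e_i$. Write $(\rho_i,\tau_i)=(\sin\phi_i,\cos\phi_i)$ and differentiate (6) in $\phi_i$ with $(\bar x,\eta)$ fixed. Since $\partial z_i/\partial\phi_i=\xi_i$, we get
$$Sv=\sum_{k\le\beta}\sqrt{\pi_\beta(k)}\,\omega(k)H_{\beta-k}(\bar x)H_k(\eta),\qquad \omega(k)=\sum_i\lambda_i\Big(1-\frac{k_i}{\beta_i\tau_i^2}\Big).$$
Here $\omega(0)=\sum\lambda_i=\langle v,\Psi_\beta\rangle$. Distinct shape modes and blocks involve disjoint sets of basis functions, so $\mathcal J$ decouples.

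We next show that $(1-\Pi_1)S$ is injective on each block. For shape modes this follows from $\pi_\beta(0)>0$. For tangential blocks there are three cases.

- If $\beta$ is $e_i$ or $2e_i$, then $\omega(0)=0$ forces $\lambda=0$. Here $I(\beta)$ is empty, so $m'_\beta=1$.
- If $\beta=e_i+e_j$ with $i\ne j$, the map $\lambda\mapsto(\omega(0),\omega(\beta))$ is invertible because $\tau_i\ne\tau_j$. This gives injectivity and $m'_\beta=1$.
- If $|\beta|\ge3$, suppose $\omega=0$ on $I(\beta)$. This set contains $\beta$, and it contains $\beta-e_i$ for all but at most one $i$ with $\beta_i>0$. Subtracting shows that at most one $\lambda_i$ is nonzero. Then $\omega(\beta)=\lambda_i(1-\tau_i^{-2})=0$ gives $\lambda=0$. This gives injectivity and $m'_\beta<1$.

On the block or shape modes of index $\beta$, we have $\|\Pi_1Sv\|^2\le C|\beta|^3\rho_1^{2|\beta|}\|v\|^2$. This factor tends to zero, so blockwise injectivity implies the claimed inequality.

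Take $w=0$. In a shape mode with coefficients $u_\alpha$ and $v_\alpha$, we minimize
$$\pi_\alpha(0)(v_\alpha-u_\alpha)^2+v_\alpha^2\sum_{I(\alpha)}\pi_\alpha(k),$$
which gives (1). In a tangential block, minimizing first with $\omega(0)$ fixed gives (2) in the same way.

Finally, $\Pi_2W(x,Az)$ is one third of the sum in (5). That sum has degree four and is empty when $L=1$. The normal equation for $\mathcal J$ now gives (5) and its stated properties. ∎

### B.2. Expansion of the densities

Use the coordinates $x\mapsto\mathrm{Exp}_o(\sigma x)$, and represent learned decoders by shortest preimages. Let $j(x)$ be the volume factor, set to zero beyond the cut locus. Let $d_\sigma$ be the rescaled distance. For $g:\mathbb R^L\to\mathbb R^D$, the joint model density and its Euclidean counterpart are
$$P_g^M=\gamma(z)\,j(x)\,Z^{-1}e^{-d_\sigma(x,g(z))^2/2},\qquad P_g=\gamma(z)\varphi(x-g(z)).$$
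They coincide when $M=\mathbb R^D$, and all estimates involving $\sigma$ can then be skipped.

Otherwise $\sigma^2=O(\varepsilon)$, and we use the standard expansions in normal coordinates:
$$d_\sigma(x,y)^2=|x-y|^2-\tfrac{\sigma^2}3\mathrm{Rm}(x,y,y,x)+O\big(\sigma^3(|x|+|y|)^5\big),\tag{7}$$
$$j(x)=1-\tfrac{\sigma^2}6\mathrm{Ric}(x,x)+O(\sigma^3|x|^3)\quad\text{for small }\sigma|x|.$$
Expansion (7) holds globally because $d_\sigma(x,y)\le|x|+|y|$. Volume comparison gives $j\le e^{C|x|}$. Hence $Z=(2\pi)^{D/2}(1-\sigma^2\mathrm{Scal}/6+O(\sigma^3))$, and the noise has uniformly Gaussian tails. In particular, Lemma 1 applies uniformly in $\varepsilon$.

Suppose that all moments of $g=g_\varepsilon$ are bounded. Outside $\{|x|+|g|\le\sigma^{-1/4}\}$, both joint densities have mass $O(\sigma^r)$ for every $r$. Taylor expansion inside this set gives
$$\sqrt{P_g^M}=\sqrt{P_g}\,\big(1+\tfrac12\sigma^2W(x,g)\big)+O(\sigma^3)\quad\text{in }L^2(dx\,dz).\tag{8}$$
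If also $g\to Az$ in measure, uniform integrability shows that the right side is $\sqrt{P_g}+\frac\varepsilon2w\sqrt{P_0}+o(\varepsilon)$.

Apply this to the true decoder $f_*=Az+\varepsilon u$. We get
$$\sqrt{P^M_{f_*}/P_0}=1+\tfrac\varepsilon2(Su+w)+o(\varepsilon).$$
Taking conditional $L^2$ norms given $x$, and using dominated convergence, yields
$$\sqrt{p/p_0}=1+\tfrac\varepsilon2\Pi_0(Su+w)+o(\varepsilon)\quad\text{in }L^2(p_0).\tag{9}$$

Write any encoder and decoder as
$$q_x=q_x^0\,e^{\theta(x)\cdot\mathbf H(\eta)-\Lambda(\theta(x))},\qquad f=Az+\Delta(z),$$
where $\Lambda$ is the log-normalizer. Put $r_q=\sqrt{q_x/q^0_x}-1$ and $r_f=\sqrt{P_f/P_0}-1$.

Suppose that $\theta,\Delta\to0$ in measure and that $f$ has bounded moments. Note that $\mathbb E[(1+r_q)^2|x]=1$, and that $\mathbb E[r_q^2|x]\le2$ tends to zero in measure. So (8) and (9) give
$$D_\varepsilon:=\frac{\sqrt Q-\sqrt{P_f^M}}{\varepsilon\sqrt{P_0}}=\frac{r_q-r_f}\varepsilon+\frac h2+o(1)\quad\text{in }L^2(P_0).\tag{10}$$

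### B.3. Upper bound

Take $\Delta=\varepsilon v$ and $\theta=\varepsilon\vartheta$, with $v$ and $\vartheta$ bounded. Then $D_\varepsilon\to\frac12(\vartheta\cdot\mathbf H-Sv+h)$ strongly. The region $Q\le eP^M_f$ therefore contributes $\frac{\varepsilon^2}2\|\vartheta\cdot\mathbf H-Sv+h\|^2+o(\varepsilon^2)$ to the KL divergence.

The remaining region contributes at most $\mathbb E_Q\log_+^3(Q/P_f^M)$. To bound this, write
$$\log\frac Q{P_f^M}=\log\frac p{jp_0}+\log\frac{q_x}{q^0_x}-\log\frac{P^M_f}{jP_0}.$$
By (7), the last two terms are bounded by $\varepsilon$ times a polynomial in $(x,z)$. So is $\log(P^M_{f_*}/jP_0)$. Conditional Jensen for the convex function $t\log_+^3t$ gives
$$\mathbb E_p\log_+^3\frac p{jp_0}\le\mathbb E_{P^M_{f_*}}\log_+^3\frac{P^M_{f_*}}{jP_0}=O(\varepsilon^3).$$
The remaining contribution is thus $O(\varepsilon^3)$. Since bounded fields are dense,
$$\limsup\ \varepsilon^{-2}\min_{f,q}\mathrm{KL}(Q\|P_f^M)\le\mathcal J(v_*).\tag{11}$$

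### B.4. Minimizers approach the linear model

From now on $(f,q)$ is a minimizer. By (8), (11) and Lemma 1, $Q-P_f\to0$ in total variation.

As in Section A, pass to a subsequence along which the law of $(x,q_x)$ converges. For each $\omega\in\mathbb R^D$, the function $\int e^{i\omega\cdot x}Q\,dx$ then converges in $L^1(dz)$. Hence $e^{i\omega\cdot f}$ converges in $L^1(\gamma)$. Averaging over a Gaussian $\omega$ shows that $f$ is Cauchy in measure. Call its limit $f_0$.

Now $Q\to P_{f_0}$ in total variation. So $P_{f_0}$ has marginal $p_0$. Along a subsequence, its posterior is the limit of $q_x$ for almost every $x$, and therefore lies in $\mathcal G$.

We conclude as in [11]. For almost every $x$, the function $\langle x,f_0\rangle-|f_0|^2/2$ lies in the span of $1$, $z_i$ and $z_i^2$. Using $D+1$ affinely independent values of $x$, so do $|f_0|^2$ and the coordinates of $f_0$. Thus $f_0$ is affine with orthogonal columns.

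The law of $f_0$ is that of $Az$, and the $s_i$ are distinct. After a signed permutation of the latent coordinates, which preserves $\mathcal L$, we have $f_0=Az$. Hence $\theta,\Delta\to0$ in measure. By (10) and (11), $\|r_q-r_f\|=O(\varepsilon)$.

### B.5. Rare excursions do not cancel

Nelson's theorem [16] states that conditional expectation between standard Gaussians of correlation at most $\rho$ is a contraction from $L^{1+\rho^2}$ to $L^2$. It holds for products of such pairs. For an event $E$ depending on $x$, it gives
$$\mathbb E\big[P_0(E|z)^2\big]\le P_0(E)^{2/(1+\rho_1^2)},\tag{12}$$
and the same holds with $x$ and $z$ exchanged. Fix $c>0$ such that $(4-4c)/(1+\rho_1^2)\ge2+c$. Put $a=\min(|\theta|,1)$ and $b=\min(|\Delta|,1)$.

**Lemma 3.** *We have $\mathbb Ea^2+\mathbb Eb^2=O(\varepsilon^2)$. Along a subsequence,*
$$(r_q-r_f)/\varepsilon\rightharpoonup\tfrac12(\ell-Sv)$$
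*for some $\ell\in\operatorname{ran}\Pi_1$ and $v\in L^2(\gamma)$. If this convergence is strong, then $\Delta1_{|\Delta|\le1}/\varepsilon\to v$ in $L^2$ and $\gamma(|\Delta|>1)=o(\varepsilon^2)$.*

*Proof.* Let $\tilde r=\min(r,1)$. We have
$$a^2/C\le\mathbb E[\tilde r_q^2|x]\le\mathbb E[r_q^2|x]\le Ca^2,\qquad \mathbb E[\tilde r_q^4|x]\le Ca^4.\tag{13}$$
The upper bounds follow from Taylor expansion for small $\theta$, and are immediate otherwise. For the lower bound, use $2\mathbb E[(r_q)_-|x]\ge\mathrm{TV}(q_x,q_x^0)\ge a/C$.

For small $\theta$, both $r_q$ and $\tilde r_q$ equal $\frac12\theta\cdot\mathbf H+O(|\theta|^2)$ in conditional $L^2$. The same facts hold for $r_f$ given $z$, with $b$ and $S\Delta$ in place of $a$ and $\theta\cdot\mathbf H$.

Let $\zeta^2=\varepsilon^2+\mathbb Ea^2+\mathbb Eb^2$, which tends to zero. The events $E=\{|\theta|>\zeta^c\}$ and $F=\{|\Delta|>\zeta^c\}$ have probability at most $\zeta^{2-2c}$. Set $\ell'=1_{E^c}\,\theta\cdot\mathbf H$ and $\Delta'=1_{F^c}\Delta$. Then
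$$\tilde r_q-\tilde r_f=\tfrac12(\ell'-S\Delta')+\tilde r_q1_E-\tilde r_f1_F+o(\zeta),\tag{14}$$
and the same identity holds without tildes.

Let $V$ be $\tilde r_f$ or $S\Delta'$, so that $\mathbb E[V^4|z]\le Cb^4$. For any fixed $\delta>0$, split according to whether $P_0(E|z)\le\delta$. By (12),
$$\mathbb E[V^21_E]\le C\,\mathbb E\big[b^2P_0(E|z)^{1/2}\big]\le C\big(\delta^{1/2}\zeta^2+\delta^{-2}\zeta^{2+c}\big).$$
Thus $\|V1_E\|=o(\zeta)$. Symmetrically, $\|\ell'1_F\|=o(\zeta)$. All cross terms in (14) are therefore $o(\zeta^2)$. Truncation is a contraction, so
$$\|r_q-r_f\|^2\ge\tfrac14\|\ell'-S\Delta'\|^2+\|\tilde r_q1_E\|^2+\|\tilde r_f1_F\|^2-o(\zeta^2).\tag{15}$$

Lemma 2 gives $\|\ell'\|+\|\Delta'\|\le C\|\ell'-S\Delta'\|$. By (13), the right side of (15) is at least $(\zeta^2-\varepsilon^2)/C-o(\zeta^2)$. Hence $\zeta=O(\varepsilon)$.

Take weak limits $\ell$ of $\ell'/\varepsilon$ and $v$ of $\Delta'/\varepsilon$. The functions $r_q1_E/\varepsilon$ and $r_f1_F/\varepsilon$ are bounded in $L^2$ and have supports of vanishing measure, so they tend weakly to zero. This proves the weak convergence.

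If the convergence is strong, (15) forces $(\ell'-S\Delta')/\varepsilon$ to converge strongly, and forces $\mathbb E[b^21_F]=o(\varepsilon^2)$. Applying $1-\Pi_1$ and Lemma 2 gives $\Delta'/\varepsilon\to v$. ∎

### B.6. Lower bound and strong convergence

Write $P=P_f^M$ and $\Omega=\{P>0,\ |Q/P-1|\le\sqrt\varepsilon\}$. Since $D_\varepsilon$ is bounded in $L^2$ and $P/P_0\to1$ in measure, $P_0(\Omega)\to1$. We have
$$\varepsilon^{-2}\mathrm{KL}(Q\|P)=(2+o(1))\|D_\varepsilon1_\Omega\|^2+\varepsilon^{-2}\int_{\Omega^c}P\psi(Q/P).$$
By Lemma 3, $D_\varepsilon1_\Omega\rightharpoonup D_0=\frac12(\ell-Sv+h)$. Moreover,
$$2\|D_0\|^2\ge\mathcal J(v)\ge\mathcal J(v_*).$$
Comparison with (11) shows that $v=v_*$, that $D_\varepsilon1_\Omega$ converges strongly, and that
$$\int_{\Omega^c}P\psi(Q/P)=o(\varepsilon^2).\tag{16}$$
By (16), $D_\varepsilon1_{\Omega^c}\to0$. So the last part of Lemma 3 applies.

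It remains to control large values of $\Delta$. By (9) and Lemma 3, the event $E'=\{p<p_0/2\}\cup\{|\theta|>\varepsilon^c\}$ has probability $O(\varepsilon^{2-2c})$. Outside $E'\cup\{|\eta|>\log(1/\varepsilon)\}$ we have $Q\ge P_0/4$. Therefore (12) and Lemma 1 show that
$$B=\big\{z:P_0(Q<P_0/4\,|\,z)>\tfrac14\big\}\cup\big\{|z|+|f(z)|>\varepsilon^{-1/10}\big\}$$
has measure $O(\varepsilon^{2+c})$. Hölder's inequality and Lemma 1 give $\int_B|\Delta|^2d\gamma=o(\varepsilon^2)$.

Choose $K$ with $P_0(|\xi|>K)\le1/4$. For $z\notin B$, the event $\{|\xi|\le K,\ Q\ge P_0/4\}$ has conditional probability at least $1/2$. On this event,
$$P\le2P_f\le2P_0e^{K|\Delta|-|\Delta|^2/2}.$$
If $|\Delta|$ exceeds a suitable constant $K'$, the event lies in $\Omega^c$, and on it
$$P\psi(Q/P)\ge Q\big(\log(Q/P)-1\big)\ge P_0|\Delta|^2/16 .$$
By (16), the integral of $|\Delta|^2$ over $B^c\cap\{|\Delta|>K'\}$ is $o(\varepsilon^2)$. Lemma 3 covers $|\Delta|\le K'$. We have proved
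$$\|f-Az-\varepsilon v_*\|_{L^2(\gamma)}=o(\varepsilon).\tag{17}$$

### B.7. Passage to the Wasserstein distance

We use a case of the standard description of Wasserstein tangent vectors [17]. For $u,v\in L^2(\gamma;\mathbb R^D)$,
$$W_2\big((A+\varepsilon u)_\#\gamma,\ (A+\varepsilon v)_\#\gamma\big)=\varepsilon\|\Gamma(u-v)\|+o(\varepsilon).\tag{18}$$

For the upper bound, note that the part $\sum\lambda_i=0$ of block $\beta$ is spanned by the fields $AX$ with
$$X=\gamma^{-1}\big(\partial_j(\gamma\chi)e_i-\partial_i(\gamma\chi)e_j\big),\qquad \chi=H_{\beta-e_i-e_j}.$$
Cutting off $\chi$, we can approximate any element of $\ker\Gamma$ by $AX$, with $X$ smooth and compactly supported and $\operatorname{div}(\gamma X)=0$. The flow of $X$ preserves $\gamma$. Coupling through its time-$\varepsilon$ map costs $\varepsilon\|u-v-AX\|+o(\varepsilon)$.

For the lower bound, take $\chi\in C_c^\infty(\mathbb R^D)$. Its integrals against the two measures differ by $\varepsilon\langle\nabla\chi(Az),u-v\rangle+O(\varepsilon^2)$. They also differ by at most $(\|\nabla\chi(Az)\|+o(1))W_2+O(W_2^2)$. Letting $\nabla\chi(Az)$ approach $\Gamma(u-v)$ proves (18).

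On $M$, we have $d_\sigma(y,y')=(1+o(1))|y-y'|$ uniformly for $|y|,|y'|\le\sigma^{-1/4}$. The measures in (17) and (18) have second moment $o(\varepsilon^2)$ outside this ball. Couplings on $M$ lift to couplings on $\mathbb R^D$. So the two Wasserstein distances agree up to $o(\varepsilon)$.

Theorem 1 now follows from (17), (18) and Lemma 2. ∎

## C. Proof of Theorem 2

Put $\varepsilon=1/\sigma$. After rescaling, $x=\varepsilon Y+\xi$ with $Y\sim\nu$, and Lemma 1 applies uniformly. We keep the notation of Section B with $A=0$. Thus $P_0=\varphi\otimes\gamma$ and $\eta=z$.

For any $g$ of the form (4), with covariance $\Sigma_g$, define
$$t_g=\tfrac12\big(x^\top(\Sigma_\nu-\Sigma_g)x-\operatorname{tr}(\Sigma_\nu-\Sigma_g)\big)+\tfrac12\Pi_2|g|^2,$$
$$\Phi(g)=\tfrac12\|t_g\|^2=\tfrac14\|\Sigma_\nu-\Sigma_g\|_F^2+\tfrac18\big\|\Pi_2|g|^2\big\|^2 .$$
We show that $f/\varepsilon$ approaches the minimizers of $\Phi$, and then find them.

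### C.1. Upper bound

Take $f=\varepsilon g$. For $|x|\le\log(1/\varepsilon)$, choose
$$\theta(x)\cdot\mathbf H=\varepsilon\langle x,g\rangle-\tfrac12\varepsilon^2\Pi_1|g|^2,$$
and take $\theta=0$ elsewhere.

We expand $\Lambda(\theta)=|\theta|^2/2+O(|\theta|^3)$ and $p/\varphi=\mathbb E_\nu e^{\varepsilon\langle x,Y\rangle-\varepsilon^2|Y|^2/2}$. The event $|Y|>\varepsilon^{-1/2}$ contributes at most $Ce^{|x|^2/2-\varepsilon^{-a/2}}$ to the latter. Uniformly on $|x|,|z|\le\log(1/\varepsilon)$, this gives
$$\log(Q/P_f)=\varepsilon^2t_g+O\big(\varepsilon^3\log^C(1/\varepsilon)\big).$$
Outside this set, both measures have mass $O(\varepsilon^r)$ for every $r$, and $\log_+(Q/P_f)$ is polynomially bounded. Hence
$$\min\mathrm{KL}(Q\|P_f)\le\varepsilon^4(\min\Phi+o(1)).\tag{19}$$

### C.2. Compactness

Let $(f,q)$ be a minimizer. By (19), the Hellinger distance between $Q$ and $P_f$ is $O(\varepsilon^2)$. By Cauchy–Schwarz and Lemma 1, their expectations of any polynomial $\chi(x)$ differ by $O(\varepsilon^2)$. Choosing $\chi*\varphi$ equal to $|y|^2$ and to $|y|^4$ gives
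$$\mathbb E|f|^2+\mathbb E|f|^4=O(\varepsilon^2).\tag{20}$$

For almost every $x$, the Gaussian $q_x$ minimizes $\mathrm{KL}(q\|\gamma)-\mathbb E_qU$, where $U=\langle x,f\rangle-|f|^2/2$. On bounded sets of $x$, the function $U$ is bounded above and $\|U\|_{L^2(\gamma)}=O(\varepsilon)$. Comparison with $q=\gamma$ and the entropy inequality give
$$2\,\mathrm{KL}(q_x\|\gamma)\le2(\mathbb E_{q_x}U-\mathbb E_\gamma U)\le\mathrm{KL}(q_x\|\gamma)+\log\mathbb E_\gamma e^{2(U-\mathbb E_\gamma U)}.$$
The logarithm is $O(\varepsilon^2)$, so $\theta(x)=O(\varepsilon)$ locally uniformly.

The stationarity condition is $\operatorname{Cov}_{q_x}(\mathbf H,\theta\cdot\mathbf H-U)=0$. By (20), $\mathbb E[|\mathbf H||f|^2]\le C\|f\|_{L^3}^2=O(\varepsilon^{4/3})$. Hence, locally uniformly,
$$\theta(x)=\mathbb E_\gamma[\mathbf H\langle x,f\rangle]+o(\varepsilon).\tag{21}$$

Let $\chi$ be bounded with compact support. For $x$ in that support and $|z|\le\varepsilon^{-1/2}$, we have $q_x\le C\gamma$. Apply Cauchy–Schwarz to $\int\chi(Q-P_f)dx$ for these $z$. Larger $z$ are negligible because $q_x/\gamma$ is bounded in $L^4(\gamma)$. We obtain
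$$(\chi*\varphi)(f(z))=\int\chi p+\int\chi p\;\theta\cdot\mathbf H(z)\,dx+O(\varepsilon^2)\quad\text{in }L^2(\gamma).\tag{22}$$

First let $\chi$ be the indicator of the unit ball. Then $\chi*\varphi$ is strictly radially decreasing, and $\int\chi p=(\chi*\varphi)(0)+O(\varepsilon^2)$. So (22) gives $\gamma(|f|>\delta)=O(\varepsilon^4)$ for each fixed $\delta>0$. With (20),
$$\mathbb E\big[|f|^21_{|f|>\delta}\big]=O(\varepsilon^3).$$

Next let $\chi$ be the multiple of $x1_{|x|\le1}$ for which $(\chi*\varphi)(y)=y+O(|y|^3)$. The last estimate gives $(\chi*\varphi)(f)=f+o(\varepsilon)$ in $L^2$. Also $\int\chi p=O(\varepsilon^3)$, because $\nu$ is centered.

By (22), a subsequence of $f/\varepsilon$ therefore converges in $L^2(\gamma)$ to some $g$ of the form (4). By (21), $\theta\cdot\mathbf H=\varepsilon\langle x,g\rangle+o(\varepsilon)$.

### C.3. Lower bound

Let $t=\chi_0(x)+\chi_1(x)\chi_2(z)$. Here $\chi_0$ and $\chi_1$ are even, bounded and compactly supported, while $\chi_2$ is bounded and orthogonal to $1$ and $\mathbf H$. Such functions approximate $t_g$ in $L^2(P_0)$. Second-order expansion gives
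$$(\mathbb E_Q-\mathbb E_{P_f})\chi_0=\varepsilon^2\,\mathbb E[\chi_0t_g]+o(\varepsilon^2),$$
$$\mathbb E_Q[\chi_1\chi_2]=\tfrac12\varepsilon^2\,\mathbb E\big[\chi_1\chi_2\langle x,g\rangle^2\big]+o(\varepsilon^2),$$
$$\mathbb E_{P_f}[\chi_1\chi_2]=\tfrac12\varepsilon^2\,\mathbb E\big[\chi_1\chi_2(\langle x,g\rangle^2-|g|^2)\big]+o(\varepsilon^2).$$
Consequently,
$$\mathrm{KL}(Q\|P_f)\ge\varepsilon^2\mathbb E_Qt-\mathbb E_{P_f}(e^{\varepsilon^2t}-1)=\varepsilon^4\big(\mathbb E[tt_g]-\tfrac12\mathbb Et^2+o(1)\big).$$
Let $t\to t_g$ and compare with (19). It follows that $g$ minimizes $\Phi$.

### C.4. The minimizers of $\Phi$

We have $H_1H_2=\sqrt3H_3+\sqrt2H_1$ and $H_2^2=\sqrt6H_4+2\sqrt2H_2+1$. Let $G_b$ be the Gram matrix of the $b_i$. Then
$$\begin{aligned}\tfrac18\big\|\Pi_2|g|^2\big\|^2={}&\tfrac12\sum_{i<j}\langle a_i,a_j\rangle^2+\tfrac12\sum_{i\ne j}\langle a_i,b_j\rangle^2+\tfrac32\sum_i\langle a_i,b_i\rangle^2\\&+\tfrac14\|G_b\|_F^2+\tfrac12\sum_i|b_i|^4 .\end{aligned}$$

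Let $\mu_1\ge\mu_2\ge\cdots$ now denote the eigenvalues of $\Sigma_g$, padded by zeros. They vanish beyond index $2L$, and they are also the eigenvalues of the Gram matrix of all the $a_i$ and $b_i$.

By Cauchy interlacing, the $j$th eigenvalue of $G_b$ is at least $\mu_{L+j}$. The Hoffman–Wielandt inequality gives $\|\Sigma_\nu-\Sigma_g\|_F^2\ge\sum(\lambda_j-\mu_j)^2$, with equality exactly when there is a common ordered eigenbasis [18]. Using also $\sum|b_i|^4\ge(\operatorname{tr}G_b)^2/L$, we get
$$\Phi(g)\ge\tfrac14\sum_j(\lambda_j-\mu_j)^2+\tfrac14\sum_{j>L}\mu_j^2+\frac1{2L}\Big(\sum_{j>L}\mu_j\Big)^2.$$

The right side is strictly convex on $[0,\infty)^{2L}$. Its minimizer has $\mu_j=\lambda_j$ for $j\le L$ and satisfies (3). The decoders that define $\mathcal V_\infty$ attain this bound. They exist because, by the Schur–Horn theorem [18], every real symmetric matrix is orthogonally similar to one with constant diagonal.

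Conversely, equality forces the $a_i$ to be orthogonal to each other and to the $b_j$. It also forces equal norms $|b_i|$, the spectrum (3) for $G_b$, and a common ordered eigenbasis. The $|a_i|^2$ are then $\lambda_1,\dots,\lambda_L$, and each nonzero $a_i$ is an eigenvector of $\Sigma_g$. Since $\mu_j\le\lambda_L/2$ for $j>L$, it is also an eigenvector of $\Sigma_\nu$ with the same eigenvalue. Hence $g_\#\gamma\in\mathcal V_\infty$. ∎

## D. Proof of Theorem 3

Call a smooth map *tame* if, on each compact set, its derivatives of order $k\ge1$ are bounded by $e^{Ck^2}$ for some $C$. For a log-convex sequence $M_k$, the Denjoy–Carleman class with derivative bounds $C^{k+1}k!M_k$ is closed under composition and local inversion [19, §4]. Taking $M_k=e^{Ck^2}$, tame maps are closed under composition, local inversion and division by a nonvanishing function.

**A recovered submanifold has a tame piece.** Suppose that the asymptotic bias is zero. Section A applies unchanged to full covariances and to any decoder variance, which we normalize to one. By compactness, $\nu=f_\#\gamma$ for some minimizer $(f,q)$. In particular $f$ is essentially bounded.

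Comparing $q_x$ with $\gamma$ gives $\mathrm{KL}(q_x\|\gamma)\le C(1+|x|)$. So the covariance eigenvalues of $q_x$ are at least $e^{-C(1+|x|)}$. For $k\ge1$ and $|\alpha|\le k$, this yields
$$\sup_z|\partial^\alpha q_x(z)|\le k!\,e^{Ck(1+|x|)}.$$
Since $p$ has Gaussian tails, the numerator and denominator of
$$f(z)=\frac{\int x\,q_x(z)\,p(x)\,dx}{\int q_x(z)\,p(x)\,dx}$$
are tame. The denominator is positive, so $f$ has a tame version.

By continuity, this version takes all its values in $\iota(N)$. Its image has positive volume there. By Sard's theorem, it has rank $d=\dim N$ at some point. Restrict $f$ to a suitable $d$-dimensional affine slice through that point, and invert its composition with a coordinate projection $\pi:\mathbb R^D\to\mathbb R^d$. This exhibits an open piece of $\iota(N)$ as a tame graph.

**A generic embedding has no tame piece.** Fix $\pi$, an integer $C$, and a nonempty set $U$ from a countable basis of $N$. Consider the embeddings that satisfy two conditions at every point of $U$:

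- The Jacobian of $\pi\circ\iota$, for a fixed metric on $N$, is at least $1/C$ in absolute value.
- The local map $\iota\circ(\pi\circ\iota)^{-1}$ has derivatives of each order $k\ge1$ bounded by $e^{Ck^2}$.

This set is closed. To see that it has empty interior, use $y=\pi\circ\iota$ as coordinates centered at a point of $U$. Add $Ky_1^k\chi(y/r)$ to a component of $\iota$ omitted by $\pi$, where $\chi$ is a cutoff equal to one near zero. For large $K$ this violates the bound at order $k$, while the perturbation tends to zero in $C^{k-1}$ as $r\to0$. Since $k$ is arbitrary, such perturbations meet every $C^\infty$ neighborhood of $\iota$.

The embeddings with a tame piece therefore lie in a countable union of closed nowhere dense sets. This union does not depend on the density, the noise level, the decoder variance or $L$. Its complement is the required residual set. ∎
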